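# From Blocks to a Single Recursion: A Short Proof of the Weak Krylov Coreset Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak Krylov coreset is a weighted set of rows on which one can optimize over bounded affine combinations of the first $T$ gradient descent (GD) iterates for least squares. Anonymous (2026) proved that, for sufficiently tall inputs, such a coreset of size $O(\frac T\epsilon\log\frac T\delta)$ can be built with $O(\sqrt T+\log\frac1\delta)$ passes over the data. Their proof uses a block decomposition of the trajectory, a Hilbert-space Freedman inequality and a noncommutative Rosenthal inequality. We give a short proof that needs none of these. We follow the trajectory with one recursive gradient estimator whose batch size decays like $1/t$, and analyze it by second moments. Given the starting point, the only nonelementary tool is the matrix Bernstein inequality. The simpler construction also has better bounds: under the same hypotheses it takes $O(1)$ passes and $O(nd\log\frac T\delta)$ time in expectation.

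## 1 Introduction

For $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, consider the loss and the GD iteration

$$F(x)=\tfrac12\|Ax-b\|^2,\qquad x_{t+1}=x_t-\eta\nabla F(x_t).$$

Computing $x_0,\dots,x_T$ directly takes $T$ passes over the data. These points span an affine space of dimension at most $T$, so a summary of the data that serves only this space can have size independent of $d$.

Anonymous (2026) introduced such summaries as *Krylov coresets*. Their main result (Theorem 4.3 there) concerns affine combinations of the iterates whose coefficients have $\ell_1$ norm at most $R$. It assumes that $\eta\|A\|^2\le1$, that $F(x_0)$ is within a constant factor $\rho$ of the minimum, and that

$$n=\Omega\Big(\frac{\rho R^2dT}{\epsilon^2}\log\frac T\delta\Big).\tag{1}$$

It produces an approximate trajectory and $O(\frac T\epsilon\log\frac T\delta)$ weighted rows, from which a $(1+\epsilon)$-optimal combination is obtained with probability $1-\delta$. For a block size $B\le\sqrt T$, the construction makes $O(\frac TB+\log\frac1\delta)$ passes in expectation. Its expected time, including the computation of $x_0$, is

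$$O\Big(\Big(\frac TB+\log\frac1\delta\Big)nd+\frac{R^2T^{13/6}d}{B\epsilon^2\delta^{1/6}}+d^\omega\log\frac1\delta\Big),\tag{2}$$

where $\omega>2$ is an admissible matrix multiplication exponent.

Much of that proof is spent on the blocks. Each block starts with an exact gradient, and the drift from that point must be controlled in two norms and then carried into the row sampling. *Can the theorem be proved without blocks?*

We show that it can, by correcting each gradient estimate from the preceding one. With a batch of $m_t$ rows, step $t$ then adds variance proportional to $\|A\hat g_t\|^2/m_t$, where $\hat g_t$ is the current estimate. The sum $\sum_t(t+1)\mathbb E\|A\hat g_t\|^2$ is only $O(F(x_0))$, so we can take $m_t\propto1/(t+1)$. Under (1), all batches together contain $O(n)$ rows.

### 1.1 Our Contributions

- **A short proof at full strength.** Theorem 4.5 gives every guarantee of the weak Krylov coreset theorem under the same hypotheses. We obtain it from a simpler construction with the same inputs and outputs, except that $B$ is no longer needed. We do not reanalyze the original pseudocode.
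- **Elementary replacements for the two hard steps.** The descent inequality, used twice, replaces spectral telescoping and the stopped Freedman argument. For row sampling, we set aside the few rows whose norms are underestimated and treat them by Chebyshev's inequality. This replaces the Rosenthal inequality in the Schatten 12-norm.
- **Better bounds.** The expected number of passes drops to $O(1)$, the factor $T/B$ in (2) becomes $\log T$, and the middle term of (2) disappears.

### 1.2 Other Related Work

**Krylov coresets.** The only earlier proof we know is that of Anonymous (2026), and we keep its outline: approximate the trajectory, select candidate rows, and resparsify. We also take from it the validation of a trial by Gaussian probes, the bound on their inverse moments by Jensen's inequality, and the observation that a ridge embedding with distortion $O(\sqrt\epsilon)$ suffices. Our Lemma 4.4 is a version of its Lemma 4.2. Arguments of that kind, based on first-order optimality, appear earlier in Pilanci & Wainwright (2015).

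**Recursive gradient estimators.** The blockwise estimator of Anonymous (2026) has the form of SVRG (Johnson & Zhang, 2013). Ours is SARAH (Nguyen et al., 2017), with the row-norm sampling of Drineas et al. (2006). The descent, variance and telescoping estimates in our Lemma 4.1 correspond to Lemmas 1–3 of Nguyen et al. We add the harmonic batch schedule and use the estimates to track every GD iterate.

**Row sampling.** Lemma 3.1 is the standard bound for ridge leverage scores; see Cohen et al. (2017). Estimating scores by random projection is also standard (Spielman & Srivastava, 2011; Drineas et al., 2012), as is refining crude estimates on a first sample (Chepurko et al., 2022). Those analyses take a union bound over all $n$ rows, which Lemma 4.3 avoids.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $a_i^\top$ for row $i$ of $A$. Throughout, $T\ge1$, $\epsilon,\delta\in(0,1)$, and

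$$H=A^\top A,\quad F_0=F(x_0),\quad F_\star=\min_xF(x),\quad k=T+1,\quad L=\lceil\log_2(14k/\delta)\rceil .$$

Real arithmetic and scalar random draws have unit cost. Logarithms in asymptotic bounds are taken to be at least $1$.

**Krylov spaces and stable families.** Let $\mathcal K_T=x_0+\operatorname{span}\{H^j\nabla F(x_0):0\le j<T\}$ and $X=[x_0,\dots,x_T]$. For $R\ge1$, put

$$\Lambda_R=\{\lambda\in\mathbb R^k:\mathbf 1^\top\lambda=1,\ \|\lambda\|_1\le R\},\qquad F^\star_{T,R}=\min_{\lambda\in\Lambda_R}F(X\lambda).$$

**Samplers.** A *sampler* $S$ with probabilities $p_i$ keeps each row $i$ independently with probability $p_i$ and scales it by $p_i^{-1/2}$. A sampler, or a product of samplers, is a weighted row subset with loss $F_S(x)=\frac12\|S(Ax-b)\|^2$.

**Definition 2.1.** A matrix $S$ is a *$(\gamma,\zeta)$-embedding* for $Y\in\mathbb R^{n\times k}$ if

$$\big|\|SY\lambda\|^2-\|Y\lambda\|^2\big|\le\gamma\big(\|Y\lambda\|^2+\zeta\|\lambda\|^2\big)\quad\text{for all }\lambda\in\mathbb R^k.$$

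**Leverage scores.** Given $Y$ with rows $y_i^\top$ and $\zeta\ge0$, set

$$M=Y^\top Y+\zeta I,\qquad u_i=(M^\dagger)^{1/2}y_i,\qquad \tau_i=\|u_i\|^2 .$$

Then $\sum_iu_iu_i^\top\preceq I$, and so $\sum_i\tau_i\le k$. If $\zeta>0$, then $\tau_i\le\|y_i\|^2/\zeta$. If $\zeta=0$, the $\tau_i$ are the *leverage scores*: the squared row norms of any orthonormal basis of $\operatorname{col}(Y)$.

Let $\chi_i$ indicate that a sampler $S$ keeps row $i$, and put $W_i=(\chi_i/p_i-1)u_iu_i^\top$. We ignore zero rows of $Y$; all other rows will have $p_i>0$. Since $\|SY\lambda\|^2-\|Y\lambda\|^2=\lambda^\top M^{1/2}(\sum_iW_i)M^{1/2}\lambda$,

$$\Big\|\sum_iW_i\Big\|\le\gamma\quad\Longrightarrow\quad S\text{ is a }(\gamma,\zeta)\text{-embedding for }Y.\tag{3}$$

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.4). For independent, symmetric, mean-zero $k\times k$ matrices $W_i$ with $\|W_i\|\le K$ and $\|\sum_i\mathbb EW_i^2\|\le v$, and any $s>0$,

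$$\Pr\Big[\Big\|\sum_iW_i\Big\|\ge s\Big]\le2k\exp\Big(-\frac{s^2/2}{v+Ks/3}\Big).$$

## 3 Strong Krylov Coreset

We first record the standard sampling bound, which the weak construction uses twice. The proofs for this section are in Appendix A.

**Lemma 3.1.** *Let $\gamma\in(0,1]$ and $\beta=2L/\gamma^2$.*

*(a) If $p_i\ge\min\{1,\beta\tau_i\}$ for all $i$ in a fixed set $J$, then $\|\sum_{i\in J}W_i\|\le\gamma$ except with probability $2k2^{-L}$.*

*(b) If $p_i=\min\{1,\beta\tau_i\}$ for all $i$, then $S$ is a $(\gamma,\zeta)$-embedding for $Y$ with at most $2\beta k$ rows, except with probability $3k2^{-L}$.*

The strong coreset theorem of Anonymous (2026) follows, by essentially their argument.

**Theorem 3.2.** *In $O(Tnd)$ time and $O(T)$ passes one can compute a weighted subset $S$ that, with probability at least $1-\delta$, has $O(\frac T{\epsilon^2}\log\frac T\delta)$ rows and satisfies $|F_S(x)-F(x)|\le\epsilon F(x)$ for all $x\in\mathcal K_T$.*

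## 4 Weak Krylov Coreset

Assume $\eta\|A\|^2\le1$ and $F_0\le\rho F_\star$ for a given $\rho\ge1$. Replacing $(A,b,\eta)$ by $(\sqrt\eta A,\sqrt\eta\,b,1)$ preserves the iterates and multiplies all losses by $\eta$. We may therefore assume

$$\eta=1,\qquad 0\preceq H\preceq I,\qquad\|A\|_F^2\le d .$$

The parameters of the construction are

$$\epsilon_0=\frac\epsilon{36},\qquad\kappa=\frac{\epsilon_0^2}{\rho R^2},\qquad\zeta=\frac{\epsilon_0F_0}{\rho R^2},\qquad\gamma=\frac{\sqrt{\epsilon_0}}4,\qquad\beta=\frac{2L}{\gamma^2}.$$

The proofs for this section are in Appendix B.

**Recursive approximation.** For each $0\le t<T$, draw a multiset $J_t$ of

$$m_t=\Big\lceil\frac{16\,dT}{\kappa\,(t+1)}\Big\rceil$$

indices. All draws are independent, and each equals $i$ with probability $\|a_i\|^2/\|A\|_F^2$. Starting from $\hat x_0=x_0$ and $\hat g_0=\nabla F(x_0)$, compute

$$\hat x_{t+1}=\hat x_t-\hat g_t,\qquad\hat g_{t+1}=\hat g_t-H_t\hat g_t,\qquad\text{where }H_t=\frac{\|A\|_F^2}{m_t}\sum_{i\in J_t}\frac{a_ia_i^\top}{\|a_i\|^2}.\tag{4}$$

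Collect the iterates, residuals and gradient errors in the matrices

$$\hat X=[\hat x_0,\dots,\hat x_T],\qquad Y=A\hat X-b\mathbf 1^\top,\qquad\Delta=[\hat g_0,\dots,\hat g_T]-A^\top Y.$$

Thus column $t$ of $\Delta$ is $\Delta_t=\hat g_t-\nabla F(\hat x_t)$. The single number $\|\Delta\|_F$ controls the whole trajectory.

**Lemma 4.1.** *We have $\mathbb E\|\Delta\|_F^2\le\kappa F_0$. Moreover, every outcome of (4) satisfies*

$$\max_{t\le T}\|A(\hat x_t-x_t)\|\le\|\Delta\|_F\qquad\text{and}\qquad\|Y\|_F^2\le k\big(2F_0+\|\Delta\|_F^2\big).$$

**Candidate reduction.** Forming $Y$ or $\Delta$ would be too slow, so we access them through a *probe*: a matrix $G\in\mathbb R^{k\times4L}$ with independent $N(0,\frac1{4L})$ entries.

**Lemma 4.2.** *Let $Q\ne0$ be a fixed matrix with $k$ columns, and let $Z=\|QG\|_F^2/\|Q\|_F^2$. Then $\mathbb EZ=1$ and*

$$\Pr[Z<\tfrac14]\le\mathbb E\Big[\frac{\mathbf 1\{Z<1/4\}}{4Z}\Big]\le2^{-L}.$$

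One probe tests whether $\|\Delta\|_F$ is small. A second estimates the row norms of $Y$, and we sample directly from these estimates.

**Lemma 4.3.** *Fix $Y$, draw a probe $G$, and let $S_0$ be the sampler with $p_i=\min\{1,4\beta\|y_i^\top G\|^2/\zeta\}$. Then $S_0$ keeps at most $4\beta\|Y\|_F^2/\zeta$ rows in expectation. It is a $(2\gamma,\zeta)$-embedding for $Y$ except with probability $3k2^{-L}$.*

**Resparsification for optimization.** There are few enough candidates that we can compute their leverage scores exactly and sample again. Distortion $O(\sqrt\epsilon)$ is enough because it enters the loss of a minimizer quadratically.

**Lemma 4.4.** *Let $S$ be a $(\theta,\zeta)$-embedding for $Y$, with $\theta\le\frac14$ and $\zeta>0$. Every minimizer $\hat\lambda$ of $\|SY\lambda\|^2$ over $\Lambda_R$ satisfies*

$$\|Y\hat\lambda\|^2\le(1+8\theta^2)\min_{\lambda\in\Lambda_R}\|Y\lambda\|^2+4\zeta R^2 .$$

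---

**Algorithm 1: Weak Krylov coreset without blocks**

1. Compute $F_0$, $\nabla F(x_0)$ and the row norms of $A$. If $\nabla F(x_0)=0$, return $\hat X=[x_0,\dots,x_0]$ and any one row.
2. Run (4) and draw a probe $G$. Repeat this trial independently until $\|\Delta G\|_F^2\le2\kappa F_0$.
3. Using a fresh probe, draw the sampler $S_0$ of Lemma 4.3.
4. Compute the leverage scores $\tau_i$ of $S_0Y$, and draw a sampler $S_1$ with probabilities $\min\{1,\beta\tau_i\}$. If it has more than $2\beta k$ rows, keep only the first.
5. Return $\hat X$ and $S=S_1S_0$.

---

**Theorem 4.5.** *Suppose $\eta\|A\|^2\le1$ and $F(x_0)\le\rho F_\star$. Algorithm 1 returns $\hat X$ and a weighted subset $S$ of $O(\frac T\epsilon\log\frac T\delta)$ rows. With probability at least $1-\delta/2$, all minimizers $\hat\lambda$ of $F_S(\hat X\lambda)$ over $\Lambda_R$ satisfy*

$$\max\{F(\hat X\hat\lambda),\,F(X\hat\lambda)\}\le(1+\epsilon)F^\star_{T,R}.$$

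*In expectation, the algorithm makes $O(1)$ passes and takes time*

$$O\Big(\Big(nd+\frac{\rho R^2Td^2}{\epsilon^2}\Big)\log\frac T\delta\Big),$$

*which is $O(nd\log\frac T\delta)$ under (1). If $x_0$ is not supplied, a starting point with $\rho=16$ costs a further $O((nd+d^\omega)\log\frac1\delta)$ time and $O(1)$ passes, and the total failure probability is at most $\delta$.*

For every $B\le\sqrt T$ we have $\log T=O(T/B)$. Theorem 4.5 therefore implies the time bound (2) and the pass bound $O(\frac TB+\log\frac1\delta)$ for all admissible block sizes at once.

## 5 Conclusion

The weak Krylov coreset theorem follows from a second-moment bound for one recursion and two rounds of row sampling. The same argument shows that a constant expected number of passes suffices. We have not optimized the constants or run experiments, so the practical value of the harmonic batch schedule remains to be tested.

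## References

Anonymous. From dimension to horizon: Krylov coresets for linear regression. Under review at ICLR 2027, 2026.

S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. In *STOC*, 2024. arXiv:2311.10680.

N. Chepurko, K. L. Clarkson, P. Kacham, and D. P. Woodruff. Near-optimal algorithms for linear algebra in the current matrix multiplication time. In *SODA*, 2022. arXiv:2107.08090.

M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017. arXiv:1511.07263.

P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36(1), 2006.

P. Drineas, M. Magdon-Ismail, M. W. Mahoney, and D. P. Woodruff. Fast approximation of matrix coherence and statistical leverage. *Journal of Machine Learning Research*, 13, 2012.

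C.-P. Jeannerod, C. Pernet, and A. Storjohann. Rank-profile revealing Gaussian elimination and the CUP matrix decomposition. *Journal of Symbolic Computation*, 56, 2013.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017. arXiv:1703.00102.

M. Pilanci and M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 61(9), 2015. arXiv:1404.7203.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012. arXiv:1004.4389.

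M. D. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Transactions on Software Engineering*, 17(9), 1991.

## A Strong Krylov Coresets

*Proof of Lemma 3.1.* (a) Rows with $p_i=1$ have $W_i=0$. For the other rows of $J$,

$$\|W_i\|\le\frac{\tau_i}{p_i}\le\frac1\beta,\qquad\mathbb EW_i^2=\Big(\frac1{p_i}-1\Big)\tau_i\,u_iu_i^\top\preceq\frac1\beta u_iu_i^\top .$$

Matrix Bernstein with $K=v=1/\beta$ bounds the failure probability by $2ke^{-3\beta\gamma^2/8}=2ke^{-3L/4}\le2k2^{-L}$.

(b) The embedding property follows from (a) and (3). The number $N$ of kept rows satisfies $\mathbb E2^N=\prod_i(1+p_i)\le e^{\beta k}$. Hence $\Pr[N>2\beta k]\le(e/4)^{\beta k}\le(e/4)^{2L}\le2^{-L}$. ∎

*Proof of Theorem 3.2.* Let $r=Ax_0-b$ and $Y=[r,\,AA^\top r,\dots,(AA^\top)^{k-1}r]$. Then $Ax-b\in\operatorname{col}(Y)$ for every $x\in\mathcal K_T$. Forming $Y$ takes $O(T)$ passes and $O(Tnd)$ time. Since $\operatorname{rank}Y\le d+1$, Gram–Schmidt gives its leverage scores in $O(Tnd)$ time. Apply Lemma 3.1(b) with $\gamma=\epsilon$ and $\zeta=0$. ∎

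## B Proofs of the Weak Coreset Guarantee

### B.1 Approximating the trajectory

*Proof of Lemma 4.1.* **Pathwise bounds.** If $f$ is a quadratic with Hessian $H\preceq I$, then for all $z$ and $w$,

$$2f\big(z-\nabla f(z)-w\big)\le2f(z)-2\langle\nabla f(z),\nabla f(z)+w\rangle+\|\nabla f(z)+w\|^2=2f(z)-\|\nabla f(z)\|^2+\|w\|^2 .$$

Consequently, any sequence with $z_{t+1}=z_t-\nabla f(z_t)-\Delta_t$ satisfies

$$2f(z_t)+\sum_{s<t}\|\nabla f(z_s)\|^2\le2f(z_0)+\|\Delta\|_F^2\qquad(0\le t\le T).\tag{5}$$

First take $f(z)=\frac12\|Az\|^2$ and $z_t=\hat x_t-x_t$. Here $z_0=0$ and $z_{t+1}=z_t-Hz_t-\Delta_t$, so (5) gives $\|A(\hat x_t-x_t)\|\le\|\Delta\|_F$.

Next take $f=F$ and $z_t=\hat x_t$. Then (5) bounds the squared norm of each column of $Y$ by $2F_0+\|\Delta\|_F^2$, as claimed. It also gives

$$\sum_{t<T}\|\hat g_t\|^2\le2\sum_{t<T}\|\nabla F(\hat x_t)\|^2+2\|\Delta\|_F^2\le4F_0+4\|\Delta\|_F^2 .\tag{6}$$

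**Second moment.** All expectations below are finite, since (4) has finitely many outcomes. Let $\xi_t=(H-H_t)\hat g_t$. By (4),

$$\Delta_0=0,\qquad\Delta_{t+1}=\Delta_t+\xi_t,\qquad\hat g_{t+1}=(I-H)\hat g_t+\xi_t .$$

Given the earlier batches, $H_t\hat g_t$ is an average of $m_t$ independent vectors, each with mean $H\hat g_t$ and mean squared norm $\|A\|_F^2\|A\hat g_t\|^2$. So $\xi_t$ has conditional mean zero, and

$$\mathbb E\|\xi_t\|^2\le\frac d{m_t}\,\mathbb E\|A\hat g_t\|^2\le\frac{\kappa(t+1)}{16T}\,\mathbb E\|A\hat g_t\|^2 .\tag{7}$$

Put $q_t=\mathbb E\|\hat g_t\|^2$. Since $(I-H)^2\preceq I-H$ and the last coefficient in (7) is at most $\frac12$,

$$q_{t+1}\le q_t-\mathbb E\|A\hat g_t\|^2+\mathbb E\|\xi_t\|^2\le q_t-\tfrac12\mathbb E\|A\hat g_t\|^2 .\tag{8}$$

The $\xi_t$ are martingale differences, so $\mathbb E\|\Delta_t\|^2=\sum_{s<t}\mathbb E\|\xi_s\|^2$. Using this, then (7) and (8), then summation by parts, and finally (6), we get

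$$\mathbb E\|\Delta\|_F^2\le T\sum_{t<T}\mathbb E\|\xi_t\|^2\le\frac\kappa8\sum_{t<T}(t+1)(q_t-q_{t+1})\le\frac\kappa8\sum_{t<T}q_t\le\frac\kappa2\big(F_0+\mathbb E\|\Delta\|_F^2\big).$$

As $\kappa\le1$, rearranging gives $\mathbb E\|\Delta\|_F^2\le\kappa F_0$. ∎

### B.2 Candidate row reduction

*Proof of Lemma 4.2.* By the singular value decomposition of $Q$, the variable $Z$ is a convex combination of variables distributed as $\chi^2_{4L}/(4L)$. Hence $\mathbb EZ=1$, and Jensen's inequality gives

$$\mathbb EZ^{-L}\le\mathbb E\Big(\frac{\chi^2_{4L}}{4L}\Big)^{-L}=\prod_{j=1}^L\frac{4L}{4L-2j}\le2^L.$$

On the event $Z<\frac14$ we have $1\le(4Z)^{-1}\le(4Z)^{-L}$. Both inequalities now follow from $\mathbb E(4Z)^{-L}\le2^{-L}$. ∎

*Proof of Lemma 4.3.* The size bound follows from $\mathbb E\|y_i^\top G\|^2=\|y_i\|^2$.

Put $Z_i=\|y_i^\top G\|^2/\|y_i\|^2$. Since $\tau_i\le\|y_i\|^2/\zeta$, we have $p_i\ge\min\{1,4\beta Z_i\tau_i\}$. Conditional on $G$, Lemma 3.1(a) applies to $J=\{i:Z_i\ge\frac14\}$. Thus $\|\sum_{i\in J}W_i\|\le\gamma$ except with probability $2k2^{-L}$.

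For the other rows, a second moment suffices. Given $G$, the $W_i$ are independent and centered, with

$$\mathbb E\big[\|W_i\|_F^2\mid G\big]=\Big(\frac1{p_i}-1\Big)\tau_i^2\le\frac{\tau_i}{4\beta Z_i}.$$

Averaging over $G$ and applying Lemma 4.2 to each row,

$$\mathbb E\Big\|\sum_{i\notin J}W_i\Big\|_F^2\le\sum_i\frac{\tau_i}\beta\,\mathbb E\Big[\frac{\mathbf 1\{Z_i<1/4\}}{4Z_i}\Big]\le\frac{k2^{-L}}\beta\le\gamma^2k2^{-L}.$$

By Markov's inequality, $\|\sum_{i\notin J}W_i\|\le\gamma$ except with probability $k2^{-L}$. Add the two sums and apply (3). ∎

### B.3 From an embedding to a minimizer

*Proof of Lemma 4.4.* Let $f(\lambda)=\lambda^\top M\lambda=\|Y\lambda\|^2+\zeta\|\lambda\|^2$, and let $\lambda^\star$ minimize $f$ over the convex set $\Lambda_R$. Put $h=\hat\lambda-\lambda^\star$ and $D=f(\hat\lambda)-f(\lambda^\star)$. First-order optimality gives $h^\top M\lambda^\star\ge0$, so $f(h)\le D$.

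Let $E=Y^\top(S^\top S-I)Y$. The hypothesis says that $\|M^{-1/2}EM^{-1/2}\|\le\theta$. Also $\|SY\lambda\|^2=f(\lambda)+\lambda^\top E\lambda-\zeta\|\lambda\|^2$, and $\|\lambda\|\le R$ on $\Lambda_R$. Therefore $\|SY\hat\lambda\|^2\le\|SY\lambda^\star\|^2$ implies

$$D\le\zeta R^2-2h^\top E\lambda^\star-h^\top Eh\le\zeta R^2+2\theta\sqrt{f(\lambda^\star)D}+\theta D\le\zeta R^2+4\theta^2f(\lambda^\star)+\frac D2 .$$

Hence $\|Y\hat\lambda\|^2\le f(\hat\lambda)\le(1+8\theta^2)f(\lambda^\star)+2\zeta R^2$. To finish, use $f(\lambda^\star)\le\min_{\Lambda_R}\|Y\lambda\|^2+\zeta R^2$ and $1+8\theta^2\le2$. ∎

### B.4 Proof of the weak Krylov coreset theorem

*Proof of Theorem 4.5.* If $\nabla F(x_0)=0$, all iterates equal $x_0$ and the output is exact. Otherwise $A\ne0$ and $F_0>0$, so the algorithm is well defined. Step 4 enforces the size bound $2\beta k=O(\frac T\epsilon\log\frac T\delta)$.

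**The accepted trial.** By Lemmas 4.1 and 4.2, $\mathbb E\|\Delta G\|_F^2\le\kappa F_0$. Markov's inequality shows that each trial is accepted with probability at least $\frac12$. So there are at most two trials in expectation. The returned trial is distributed as one trial conditioned on acceptance, and this conditioning at most doubles the expectation of any nonnegative variable.

By Lemma 4.2, a run with $\|\Delta\|_F^2>8\kappa F_0$ is accepted with probability at most $2^{-L}$. With Lemma 4.1, the returned trial therefore satisfies

$$\Pr\big[\|\Delta\|_F^2>8\kappa F_0\big]\le2\cdot2^{-L},\qquad\mathbb E\|Y\|_F^2\le k(2F_0+2\kappa F_0)\le4kF_0 .\tag{9}$$

**Accuracy.** By (9), Lemma 4.3 and Lemma 3.1(b), the following all hold except with probability $(2+6k)2^{-L}\le\delta/2$:

- $\|\Delta\|_F^2\le8\kappa F_0$;
- $S_0$ is a $(2\gamma,\zeta)$-embedding for $Y$;
- $S_1$ is not truncated and is a $(\gamma,0)$-embedding for $S_0Y$.

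Since $2\gamma+\gamma(1+2\gamma)\le4\gamma=\sqrt{\epsilon_0}$, the product $S=S_1S_0$ is then a $(\sqrt{\epsilon_0},\zeta)$-embedding for $Y$.

Let $\sigma=\sqrt{2F^\star_{T,R}}$, so that $2F_0/\rho\le2F_\star\le\sigma^2$. For $\lambda\in\Lambda_R$ we have $Y\lambda=A\hat X\lambda-b$, and Lemma 4.1 gives

$$\|Y\lambda-(AX\lambda-b)\|\le\|\lambda\|_1\|\Delta\|_F\le R\sqrt{8\kappa F_0}\le2\epsilon_0\sigma .\tag{10}$$

In particular, $\min_{\Lambda_R}\|Y\lambda\|\le(1+2\epsilon_0)\sigma$. Since $4\zeta R^2\le2\epsilon_0\sigma^2$, Lemma 4.4 yields

$$\|Y\hat\lambda\|^2\le\big[(1+8\epsilon_0)(1+2\epsilon_0)^2+2\epsilon_0\big]\sigma^2\le e^{14\epsilon_0}\sigma^2 .$$

Applying (10) again, $\|AX\hat\lambda-b\|\le(e^{7\epsilon_0}+2\epsilon_0)\sigma\le e^{9\epsilon_0}\sigma$. Both losses are thus at most $e^{18\epsilon_0}F^\star_{T,R}=e^{\epsilon/2}F^\star_{T,R}\le(1+\epsilon)F^\star_{T,R}$.

**Cost.** Write $N=\rho R^2TL/\epsilon^2$. Step 1 takes one pass and $O(nd)$ time. After $O(n)$ preprocessing, each index in (4) is drawn in constant time by the alias method (Vose, 1991).

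A run of (4) uses $\sum_tm_t=O(dT\log(2T)/\kappa)=O(Nd)$ rows. Each costs $O(d)$ time, because $H_t$ is applied to a vector and never formed. The indices do not depend on the iterates, so one pass fetches all these rows in advance. Under (1), they number $O(n)$ even when counted with repetition.

For a probe $G$, the products

$$YG=A(\hat XG)-b(\mathbf 1^\top G),\qquad\Delta G=[\hat g_0,\dots,\hat g_T]G-A^\top(YG)$$

take one pass and $O((n+T)dL)$ time. This covers the test in Step 2 and all of Step 3.

By Lemma 4.3 and (9), the number $n_0$ of candidates has mean at most $16\beta kF_0/\zeta=O(N)$. For Step 4, write $Y=[A,b]V$, where $V$ is $\hat X$ with the row $-\mathbf 1^\top$ appended. Gram–Schmidt finds a basis $V'$ of $\operatorname{col}(V)$, with at most $d+1$ columns, in $O(Td^2)$ time. The matrix $S_0[A,b]V'$ has the same column space as $S_0Y$. Forming and orthonormalizing it gives the leverage scores in $O(n_0d^2)$ time.

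Altogether, the expected cost is $O(ndL+Nd^2)$ time and $O(1)$ passes. Under (1), $Nd^2=O(nd)$. These bounds do not use the assumption $F_0\le\rho F_\star$.

**Initialization.** If $x_0$ is not supplied, we compute it as Anonymous (2026) does. Theorem 1.4 of Chenakkod et al. (2024) gives, for any fixed $c>0$, a data-independent random matrix $\Pi$ with $O(d)$ rows and the following properties. The product $\Pi[A,b]$ can be computed in $O(nd+d^{2+c}\operatorname{polylog}d)$ time. With probability at least $0.9$, we have $\frac12\|v\|\le\|\Pi v\|\le2\|v\|$ for all $v\in\operatorname{col}[A,b]$.

Take $c<\omega-2$. A minimizer of $\|\Pi(Ax-b)\|$ is found in $O(d^\omega)$ time by rank-revealing elimination on the normal equations (Jeannerod et al., 2013). On the event above, its loss is at most $16F_\star$. The best of $\lceil\log_{10}(2/\delta)\rceil$ independent attempts fails with probability at most $\delta/2$. One pass forms all the sketches and a second evaluates all the losses, in total time $O((nd+d^\omega)\log\frac1\delta)$. ∎
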